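# How Many Behaviors Does Pluralistic Stochastic Dominance Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pluralistic stochastic dominance (PSD) asks an imitator to reach every reward level at least as often as the demonstrators, under every nonnegative weighting of $K$ reward features. This generally forces the imitator to randomize. We determine how many trajectories it must randomize over when each demonstration can be improved by a margin $\beta$. For $K\ge3$, the worst-case number is $\beta^{-(K+1)/2\pm o(1)}$, independent of the number of demonstrations. Imitators certified by the optimal transport relaxation of PSD need $\Theta(\beta^{-(K-1)})$ trajectories, which for large $K$ is nearly the square. The upper bound follows from a geometric theorem with an optimal exponent: every distribution on $[0,1]^d$ can be compressed to $\eta^{-(d+1)/2-o(1)}$ weighted points while moving every quantile of every linear projection by at most $\eta$.

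## 1 Introduction

Demonstrators with different preferences usually cannot all be satisfied by one behavior. Farajzadeh et al. (2025) therefore propose **pluralistic stochastic dominance** (PSD) as the goal of imitation, and offer it as a reason for policies to be stochastic. They enforce it through a sufficient condition, which matches each demonstration to an imitator trajectory that is at least as good in every feature.

This leaves open how much of the resulting diversity is required by PSD and how much by the matching. We ask: *how many distinct trajectories does a PSD imitator need?* Table 1 places our answer among the known bounds for weaker and stronger guarantees. Protecting the entire reward distribution costs only about a factor $1/\beta$ more than protecting its maximum.

Table 1: Worst-case number of trajectories for $K\ge3$ features and margin $\beta$.

| Guarantee for all nonnegative weights | Trajectories |
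|---|---|
| Expected reward | at most $K+1$ |
| Best supported reward | $\Theta(\beta^{-(K-1)/2})$ |
| **Every reward quantile (PSD; this paper)** | $\beta^{-(K+1)/2\pm o(1)}$ |
| A single dominating matching | $\Theta(\beta^{-(K-1)})$ |

We make three contributions. First, we determine the support exponent of exact PSD for every $K$, and show that the matching relaxation attains it precisely when $K\le3$. Second, we find the optimal exponent for summarizing all directional quantiles of a distribution. Third, we construct Pareto frontiers on which the one-sided requirement of dominance is as costly, in exponent, as two-sided approximation.

## 2 Background and related work

### 2.1 Pluralistic stochastic dominance

Trajectories $\xi\in\Xi$ have features $\mathbf f(\xi)\in[0,1]^K$ and rewards $r_\theta(\xi)=\theta\cdot\mathbf f(\xi)$. We work in the fully realizable setting, where the imitator may choose any distribution over $\Xi$. Trajectory and feature distributions have finite support. Dimensions are fixed, and implicit constants may depend on them.

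**Definition 2.1** (Farajzadeh et al., 2025). $\mathbb P_\pi$ has **pluralistic stochastic dominance** over $\mathbb P_{\tilde\pi}$ if $\mathbb P_\pi(r_\theta\ge c)\ge\mathbb P_{\tilde\pi}(r_\theta\ge c)$ for all $\theta\in\mathbb R^K_{\ge0}$ and $c\in\mathbb R$.

**Definition 2.2.** $\mathbb P_\pi$ has **matched dominance** over $\mathbb P_{\tilde\pi}$ if some coupling of the two satisfies $\mathbf f(\xi)\succeq\mathbf f(\tilde\xi)$ almost surely.

Matched dominance says that the optimal transport objective of Farajzadeh et al. vanishes at margin zero. It implies PSD.

### 2.2 Geometric summaries

Approximate Pareto sets (Papadimitriou & Yannakakis, 2000) correspond to the last row of Table 1. Kernels (Dudley, 1974; Agarwal et al., 2004) preserve directional maxima and give the second row. Kim et al. (2026) construct small portfolios containing a near-optimal policy for each weighting.

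Robust kernels preserve the $k$ most extreme ranks in each direction with $O(k\eta^{-(d-1)/2})$ points (Agarwal et al., 2008). Their size therefore grows with the data if all ranks are needed. Halfspace approximations have size $O(\epsilon^{-2d/(d+1)})$ (Matoušek, 1995), but they allow probability error $\epsilon$, which can move a quantile across an entire gap in the data. For all quantiles with no probability error, we know of no earlier general bound below the grid bound $O(\eta^{-d})$.

### 2.3 Incidence lower bounds

Cohen et al. (2024) consider $n$ points in the unit square with a line through each. They prove that $n\le\eta^{-3/2-o(1)}$ if each line stays $\eta$ away from all the other points. Pohoata (2026) shows that this exponent is sharp.

One of our tools, Lemma B.3, is an ordered point–hyperplane form of Theorem 1.9 of Cohen et al. We prove it in full, following their plan: rescaling in boxes, branching functions, direction stability, and the high–low method (Roth, 1972; Guth et al., 2019). An incidence bound does not itself produce a summary, which must reproduce probabilities exactly across every gap. Proposition 3.4 supplies that step.

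## 3 Approach

### 3.1 The support size of an imitator

Some margin is necessary, since demonstrations that are each uniquely optimal for some reward must all be retained.

**Definition 3.1.** An instance $(\Xi,\mathbf f,\mathbb P_{\tilde\pi})$ has **margin** $\beta$ if every demonstration $\tilde\xi$ admits a trajectory $\xi$ with $\mathbf f(\xi)\succeq\mathbf f(\tilde\xi)+\beta\mathbf 1$. Let $M_{\rm PSD}(K,\beta)$ be the least $M$ such that every such instance has a PSD imitator supported on at most $M$ trajectories. Define $M_{\rm match}(K,\beta)$ in the same way for matched dominance.

This margin condition holds exactly when the matched subdominance objective, with unit feature weights and margin $\beta$, can be driven to zero.

**Theorem 3.2.** *For every fixed $K\ge2$, as $\beta\to0$,*
$$M_{\rm PSD}(K,\beta)=\beta^{-\min\{K-1,\;(K+1)/2\}\pm o(1)},\qquad M_{\rm match}(K,\beta)=\Theta(\beta^{-(K-1)}).$$

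The second estimate is the standard Pareto grid argument and is included for comparison. All proofs are in Appendix B.

### 3.2 Quantile summaries

A distribution $\nu$ is an **$\eta$-quantile summary** of a distribution $\mu$ on $\mathbb R^d$ if
$$\nu(\theta\cdot a\ge c-\eta)\ \ge\ \mu(\theta\cdot a\ge c)\qquad\text{for all }\|\theta\|_1=1,\ c\in\mathbb R.\tag{1}$$
Both $\theta$ and $-\theta$ are allowed, so (1) bounds the $\infty$-Wasserstein distance between the projections in every direction.

**Theorem 3.3.** *Let $d\ge2$ and $\alpha>(d+1)/2$. Every distribution $\mu$ on $[0,1]^d$ has an $\eta$-quantile summary supported on $O_{d,\alpha}(\eta^{-\alpha})$ of its own support points. Some distributions require $\Omega(\eta^{-(d+1)/2})$ points, even if the points may be placed anywhere.*

To obtain a PSD imitator, we improve every demonstration by $\beta$ and take a $\beta$-quantile summary of the improved trajectories.

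### 3.3 Thinning a distribution

Write points as $a=(x,y)\in[0,1)^{d-1}\times[0,1)$ and hyperplanes as $b=(\omega,c)\in[0,1)^{d-1}\times\mathbb R$. Define
$$h(a,b)=y-\omega\cdot x-c,\qquad H_b=\mathbb I[h(\cdot,b)\ge0],\qquad S_b(\eta)=\{a:|h(a,b)|\le\eta\}.$$
We can tolerate an error in the mass of $H_b$ only in proportion to the mass of the slab $S_b(\eta)$. The next result says that few linear constraints enforce all of these unequal tolerances. Products of functions are pointwise, and *dyadic* numbers are integer powers of two.

**Proposition 3.4.** *Let $\alpha>(d+1)/2$ and $\Lambda\ge1$, and let $\eta\le1$ be dyadic. Let $\mu$ be a positive weighting of a finite point set $A$, and let $B$ be a finite set of hyperplanes. There is a space $W\subseteq\mathbb R^A$ of dimension $O_{d,\alpha}(\Lambda^2\eta^{-\alpha})$ such that*
$$\min_{g\in W}\|\mu\,(H_b-g)\|_2\le\frac{\log_2(2/\eta)}{\Lambda}\,\mu(S_b(\eta))\qquad\text{for all }b\in B.$$

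We must also prevent lightly populated slabs from being emptied.

**Lemma 3.5.** *In the same setting, there are $O(\eta^{-\alpha}\log^2(2/\eta))$ **anchor** points in $A$ with the following property. For every $b\in B$ and $a\in A\cap S_b(\eta)$, the slab $S_b(2\eta)$ contains an anchor of weight at least $\mu(a)$.*

**Algorithm 1** One thinning round

1. Construct $W$ and the anchors for a grid of hyperplanes.
2. Find a partial coloring $\chi\in[-1,1]^A$ that vanishes on the anchors, is orthogonal to $\mu$ and $\mu W$, and has small discrepancy on the slabs and approximation errors.
3. Choose the sign of $\chi$ so that at least a quarter of its entries equal $-1$, and return $\mu(1+\chi)$.

## 4 Worst-case instances

The lower bound in Theorem 3.3 does not transfer directly to PSD, because an imitator may shift probability toward better trajectories. Placing all trajectories on a hyperplane prevents this, but loses a dimension. Instead, we arrange for two of the coordinates to lie on an irregular curve whose distribution is fixed by two opposing rewards.

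Fix $K\ge3$ and $n\ge1$, let $m$ be large, and put $R=50Knm^2$. A **candidate** is a tuple $a=(x_1,\dots,x_{K-1},y)$ of polynomials in $T$ with $n$ coefficients each. The coefficients of each $x_k$ lie in $\{1,\dots,m\}$, and those of $y$ lie in $\{1,\dots,m^2\}$. Evaluation at $T=1/R$ turns the $m^{(K+1)n}$ candidates into points of $\mathbb R^K$.

**Theorem 4.1.** *There are $c_{K,n}>0$ and an affine feature map into $[0,1]^K$ with the following property for all $0<\beta\le c_{K,n}m^{-2n-2}$. Let the demonstrations be uniform on the candidates' feature vectors minus $\beta\mathbf1$. Then the only distribution on the candidates with PSD over the demonstrations is the uniform one.*

The proof recovers the probabilities one at a time, using tangents to a paraboloid in coefficient space. This use of digits and quadratic forms is in the spirit of Behrend (1946), Hunter et al. (2026) and Pohoata (2026).

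## 5 Discussion and conclusions

With four or more features, exact PSD requires polynomially fewer behaviors than its matching relaxation in the worst case. The smaller imitator retains every value-at-risk and conditional value-at-risk guarantee that PSD provides. It need not retain the guarantee for arbitrary monotone utilities of the feature vector, which the matching also gives.

Our results concern exponents in fixed dimension. The constants come from a compactness argument, and we make no claim about practical margins. The frontiers of Section 4 are highly irregular, and we do not know whether convex feature sets permit a smaller exponent.

## A Additional Background Material

### A.1 Cited results

**Partial coloring** (Lovett & Meka, 2012, Theorem 4, followed by compactness). Let $v_j\in\mathbb R^N$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$ and satisfies $|\langle\chi,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

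**Low-crossing paths** (Chazelle & Welzl, 1989). Any $N$ points in $\mathbb R^d$, $d\ge2$, can be ordered so that each halfspace separates $O(N^{1-1/d})$ consecutive pairs.

**Data processing.** Suppose two random variables have mutual information $I$. An event of probability at most $q<1$ under the product of their marginals has probability at most $(I+\log2)/\log(1/q)$ under their joint law.

### A.2 Boxes

Let $u,v\le1$ be dyadic. A **box** of type $(u,v)$ and **size** $uv$ is a set
$$\{(a,b):x\in X,\ \omega\in\Omega,\ y-\omega_\Omega\cdot x\in Y\}.$$
Here $X$ and $\Omega$ are half-open dyadic cubes of sides $u$ and $v$, with lower corners $x_X$ and $\omega_\Omega$. The set $Y$ is a dyadic interval of length $uv$ with left end $y_Y$. We use three properties.

**(B1)** If $u'\le u$ and $v'\le v$, a box of type $(u',v')$ meets $O(1)$ boxes of type $(u,v)$. A box of type $(u,v)$ meets $O((uv/u'v')^d)$ boxes of type $(u',v')$. Both statements hold because $(\omega_{\Omega'}-\omega_\Omega)\cdot x$ varies by $O(uv)$ on $X$ when $\Omega'\subseteq\Omega$.

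**(B2)** For fixed $v$, the partitions into boxes are nested as $u$ decreases.

**(B3)** The substitution
$$\hat x=\frac{x-x_X}{u},\quad\hat\omega=\frac{\omega-\omega_\Omega}{v},\quad\hat y=\frac{y-\omega_\Omega\cdot x-y_Y}{uv},\quad\hat c=\frac{c+(\omega-\omega_\Omega)\cdot x_X-y_Y}{uv}$$
maps a box onto the whole domain and divides $h$ by $uv$.

## B Proofs of Theorems and Lemmas

For the upper bounds, assume without loss of generality that $\alpha=(d+1)/2+\gamma$ with $0<\gamma\le1$. Constants may depend on $d$ and $\gamma$.

A **configuration** is a random triple $(a,b,\tau)$ in which $(a,b)$ takes finitely many values and the real variable $\tau$ has no atoms. With $(a',b',\tau')$ an independent copy, set
$$J(r)=\mathbb P\big(\tau<\tau',\ |h(a,b')|\le r\big).$$
Let $m(\ell)$ be the geometric mean of $\max_Q\mathbb P(a\in Q)$ and $\max_Q\mathbb P(b\in Q)$, where $Q$ ranges over dyadic cubes of side $\ell$.

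**Lemma B.1.** *Let $\eta$ be dyadic and $V\ge1$. Suppose $m(\ell)\le V\ell^\alpha$ for all dyadic $\ell\in[\eta,1]$. Then, for $\eta\le r\le1$,*
$$J(\eta)/\eta\ \ge\ J(r)/(2r)-O(Vr^{\gamma/2}).$$

*Proof.* Let $\lambda,\lambda'$ be finite positive measures on points and hyperplanes. Let $R\ge1$ be dyadic, and let $|\psi|\le1$ be supported on $R\le|\zeta|\le2R$. Put
$$G(b)=\iint\psi(\zeta)e^{2\pi i\zeta h(a,b)}\,d\zeta\,d\lambda(a).$$
Apply Plancherel in $c$ and substitute $k=\zeta(\omega,-1)$, which has Jacobian $|\zeta|^{d-1}$. With $Q$ ranging over dyadic cubes of side $1/R$,
$$\int|G|^2\,db\lesssim R^{1-d}\int_{|k|\lesssim R}|\hat\lambda(k)|^2dk\lesssim R\sum_Q\lambda(Q)^2.$$
The last step is Plancherel applied to the convolution of $\lambda$ with a bump of width a small multiple of $1/R$. It also holds for signed measures dominated by $\lambda$.

Each derivative in $b$ multiplies the integrand by $-2\pi i\zeta$ or $-2\pi i\zeta x_j$, and so costs a factor $O(R)$ in this $L^2$ bound. The Sobolev inequality on each cube therefore gives $\sum_Q\sup_Q|G|^2\lesssim R^{d+1}\sum_Q\lambda(Q)^2$. By Cauchy–Schwarz,
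$$\Big|\int G\,d\lambda'\Big|\lesssim R^{(d+1)/2}\Big(\sum_Q\lambda(Q)^2\sum_Q\lambda'(Q)^2\Big)^{1/2}.\tag{2}$$

We may take $\tau$ uniform on $[0,1)$. The set $\{\tau<\tau'\}$ is a disjoint union, over $j\ge1$, of $2^{j-1}$ squares of side $2^{-j}$. Applying (2) to each square gives
$$\Big|\mathbb E\Big[\mathbb I[\tau<\tau']\int\psi(\zeta)e^{2\pi i\zeta h(a,b')}d\zeta\Big]\Big|\lesssim R^{\frac{d+1}2}\sum_j\min\{m(1/R),2^{-j}\}\lesssim VR^{-\gamma}(1+\eta R)^\alpha\log2R.$$
For $R>1/\eta$ we used $m(1/R)\le m(\eta)$.

Choose a smooth $\varphi$ with $\mathbb I_{[-1/2,1/2]}\le\varphi\le\mathbb I_{[-1,1]}$, and let $I(r)=\mathbb E[\mathbb I[\tau<\tau']\,\varphi(h(a,b')/r)/r]$. Then $I(\eta)\le J(\eta)/\eta$ and $I(2r)\ge J(r)/(2r)$. Moreover,
$$|\hat\varphi(\eta\zeta)-\hat\varphi(2r\zeta)|\lesssim\min\{r|\zeta|,1\}(1+\eta|\zeta|)^{-\alpha}.$$
Summing over $|\zeta|\le1$ and the dyadic ranges gives
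$$|I(\eta)-I(2r)|\lesssim r+V\sum_R(rR)^{\gamma/2}R^{-\gamma}\log2R\lesssim Vr^{\gamma/2}.\qquad\square$$

For $z\in\mathbb R^2$, write $|z|=|z_1|+|z_2|$.

**Lemma B.2.** *Let $F$ be Lipschitz on $\mathbb R^2_{\ge0}$, with $F(0)=0$ and $F(z)\ge\alpha|z|$. Fix $\alpha'<\alpha$, and call $z$ **good** if*
$$\inf_{s>0}\frac{F(z+se_1)+F(z+se_2)-2F(z)}{s}>2\alpha'.$$
*Every relatively open neighborhood $U$ of $0$ contains a set of good points of positive measure.*

*Proof.* Suppose not. Let $D\ge\alpha$ be a Lipschitz constant and $\epsilon=(\alpha-\alpha')/2$. Set $\Phi(g)=g_1+g_2+\kappa\|g\|_2^2$. Choose $\kappa>0$ so small that, on $[-D,D]^2$, both entries of $\nabla\Phi$ are positive and $\kappa\|g\|_2^2\le\epsilon$.

Call $(z,g)$ *admissible* if $z\in U$ is good, $g\in[-D,D]^2$, $\Phi(g)\ge2\alpha$, and
$$F(z+k)\ge F(z)+g\cdot k-o(|k|)\qquad\text{as }k\to0,\ k\succeq0.$$
The pair $(0,\alpha\mathbf1)$ is admissible. Choose an admissible pair with $\Phi(g)$ within $\kappa\epsilon^2/2$ of the supremum, and define
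$$G(k)=F(z+k)-F(z)-(g-\epsilon\mathbf1)\cdot k\ \ge\ (\epsilon-o(1))|k|.$$
Fix $\varrho>0$ such that $G(k)\ge\epsilon|k|/2$ for $|k|\le\varrho$. For small $p\succeq0$, let
$$G_*(p)=\min\{G(k):k\succeq p,\ |k|\le\varrho\}.$$
Any minimizer $k$ has $|k|=O(|p|)$. Hence $G_*(0)=0$ and $G_*(p)\ge(\epsilon-o(1))|p|$. For small $q\in\mathbb R^2$ with $p+q\succeq0$,
$$G_*(p+q)\le G(k+q).\tag{3}$$
Thus $G_*$ is Lipschitz near $0$. It is also nondecreasing in each coordinate.

For small $p$, the point $z+k$ lies in $U$ and is good. Indeed, for $s\le\varrho/2$ we have $G(k+se_i)\ge G(k)$, so the quotient defining goodness is at least $g_1+g_2-2\epsilon\ge2\alpha'+\epsilon$. For $s\ge\varrho/2$, the quotient differs from its value at $z$ by $O(|k|/\varrho)$.

The good points of $U$ form a null set, so almost every small $p$ has a minimizer $k\ne p$. If $k_i>p_i$ and $G_*$ is differentiable at $p$, then $\partial_iG_*(p)=0$. Consequently $g'=g-\epsilon\mathbf1+\nabla G_*(p)$ satisfies $\|g'-g\|_2\ge\epsilon$. By (3),
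$$F(z+k+q)\ge F(z+k)+g'\cdot q-o(|q|)$$
for $q$ in every direction. In particular, $g'\in[-D,D]^2$.

Let $w=\nabla\Phi(g)$. Suppose $w\cdot\nabla G_*\le\epsilon|w|-\kappa\epsilon^2/2$ almost everywhere near $0$. Fubini's theorem and continuity would give $G_*(tw)\le t(\epsilon|w|-\kappa\epsilon^2/2)$ for small $t>0$, contradicting the lower bound on $G_*$. So we can choose $p$ as above with $w\cdot(g'-g)>-\kappa\epsilon^2/2$. Then
$$\Phi(g')=\Phi(g)+w\cdot(g'-g)+\kappa\|g'-g\|_2^2>\Phi(g)+\kappa\epsilon^2/2.$$
The pair $(z+k,g')$ is admissible, which contradicts the choice of $(z,g)$. $\square$

**Lemma B.3.** *For every $\sigma>0$ there is $\rho>0$ such that the following holds for all small dyadic $\delta$. Suppose a configuration has $|h(a,b)|\le2d\delta$ almost surely, and each box of size $\ell\ge\delta$ has probability at most $\delta^{-\rho}\ell^\alpha$. Then $J(\delta)\ge\delta^{1+\sigma}$.*

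*Proof.* Suppose there are counterexamples along a sequence with $\delta,\rho\to0$. Powers of $\delta$ used as side lengths are rounded up to dyadic numbers.

*Step 1: regularization.* Choose a finite grid in the triangle $\{p,q\ge0,\ p+q\le1\}$, with mesh tending to zero slowly. For each grid point there are $O(\delta^{-d})$ boxes of type $(\delta^p,\delta^q)$. Discard those of probability below $\delta^{d+1}$. Classify the remaining outcomes by the probabilities of their boxes, each rounded to a power of two. If the mesh decreases slowly enough, some class has probability $\delta^{o(1)}$. Condition on this class.

Let $N(p,q)$ count the boxes of type $(\delta^p,\delta^q)$ that now have positive probability. By (B1) and Arzelà–Ascoli, $\log N/\log(1/\delta)$ converges uniformly along a subsequence to a Lipschitz function $F$. We have $F(0)=0$ and $F(z)\ge\alpha|z|$. Uniformly over the triangle,
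$$\mathbb P(\text{any given box of type }(\delta^p,\delta^q))\le\delta^{F(p,q)-o(1)}.\tag{4}$$
This holds on the grid by the classification, and elsewhere by (B1). Extend $F$ to a Lipschitz function on the quadrant with $F(z)\ge\alpha|z|$.

*Step 2: choosing a box.* Apply Lemma B.2 with $\alpha'=\alpha-\gamma/2$, and fix an integer $n>40d/\gamma$. By Fubini's theorem there are good points $z_j=(p_j,q)$, with $p_1<\dots<p_n$, such that $|z_j|\le1/2$ and $F(z_j)\le\sigma/4$. Fix $t>0$ smaller than $\sigma/4$, $1/4$ and all gaps $p_{j+1}-p_j$. Set $u_j=\delta^{p_j}$, $v=\delta^q$ and $r=\delta^t$.

Let $Q_j$ and $E_j$ be the boxes of types $(u_j,v)$ and $(u_jr,v)$ containing $(a,b)$. Let $\Omega$ be the dyadic cube of side $vr$ containing $\omega$. By (B2) and the chain rule for mutual information,
$$\sum_jI(\Omega;E_j\mid Q_j)\le H(\Omega\mid Q_1)\le d\log(1/r).$$
Choose $j$ with the smallest summand. Boxes of type $(u_j,v)$ with probability at least $1/(2N(z_j))$ carry at least half of the mass. So one of them, $Q$, satisfies
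$$\mathbb P(Q)\ge\delta^{F(z_j)+o(1)},\qquad I(\Omega;E_j\mid Q_j=Q)\le(2d/n)\log(1/r).$$
Condition on $Q$, rescale by (B3), and write $\hat J$ and $\hat m$ for the new quantities. Put $\hat\delta=\delta/(u_jv)\le r$. Now $|h(a,b)|=O(\hat\delta)$, and $E=E_j$ and $\Omega$ are the dyadic $r$-cubes containing $a$ and $\omega$.

Let $\ell=\delta^s\in[\hat\delta,1]$ be dyadic. An $\ell$-cube of points corresponds to a box of type $(u_j\ell,v)$. Since $|h(a,b)|=O(\ell)$, the outcomes in an $\ell$-cube of hyperplanes lie in $O(1)$ boxes of type $(u_j,v\ell)$. By (4) and the goodness of $z_j$,
$$\hat m(\ell)\le\delta^{-o(1)}\ell^{\alpha'}.\tag{5}$$

*Step 3: ordered incidences at scale $r$.* Order the point cubes $E$ by a median $\tau_E$ of $\tau$ given $E$. For each slope cube $\Omega$, group the point cubes into $O(1/r)$ layers. The layer of $E$ is determined by the dyadic $r$-interval containing $y-\omega_\Omega\cdot x$ at the corner of $E$.

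Put $\kappa=r^{10d/n}$. Call $(\Omega,E)$ *early* if the cubes in its layer, up to and including $E$ in the order, have total probability below $\kappa r$. For each $\Omega$, the early cubes have total probability $O(\kappa)$. By data processing, the random pair $(\Omega,E)$ is early with probability at most $1/5+o(1)$.

Thus, with probability at least $1/4$, the copy $(a',b',\tau')$ has a pair $(\Omega',E')$ that is not early and has $\tau'>\tau_{E'}$. Fix such an outcome. With probability at least $\kappa r/2$, the point $a$ lies in a cube $E$ of the same layer with $\tau<\tau_E\le\tau_{E'}$. In that event $\tau<\tau'$ and $|h(a,b')|\le Cr$. Hence $\hat J(Cr)\ge\kappa r/8$.

*Step 4: descending to scale $\delta$.* By (5), Lemma B.1 applies with $\gamma/2$ in place of $\gamma$. Since $10d/n<\gamma/4$,
$$\hat J(\hat\delta)/\hat\delta\ge\kappa/(16C)-\delta^{-o(1)}r^{\gamma/4}\ge r.$$
Undoing both conditionings gives
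$$J(\delta)\ge\delta^{2F(z_j)+o(1)}\hat\delta r\ge\delta^{1+3\sigma/4+o(1)},$$
a contradiction. $\square$

**Lemma B.4.** *Let $q\ge0$ be a weighting of a finite subset of $\mathbb R^d$, and let $\Lambda\ge1$. There is a function space of dimension $O(\Lambda^{\min\{2,(d+1)/2\}})$, containing the constants, in which every halfspace indicator $H$ has an approximation $g$ with $\|q(H-g)\|_2\le\|q\|_1/\Lambda$.*

*Proof.* Normalize $\|q\|_1=1$ and let $n\ge2$. Set $g=0$ on points of weight at most $n^{-2}$, at squared cost at most $n^{-2}$. Divide the other points into $O(\log n)$ classes $2^{-j}<q\le2^{1-j}$. Class $j$ has at most $2^j$ points.

If $2^j\le n$, include the indicator of each point of the class. Otherwise, order the class along a low-crossing path, cut it into at most $n$ runs of $O(2^j/n)$ points, and include the indicators of the runs. A halfspace splits $O(2^{j(1-1/d)})$ runs, at squared cost $O(2^{-j/d}/n)$.

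The total squared error is $O(n^{-1-1/d})$, and the dimension is $O(n\log n)$. Take $n\asymp\Lambda^{2d/(d+1)}$, and note that $2d/(d+1)<\min\{2,(d+1)/2\}$. $\square$

**Proof of Proposition 3.4.** Write $s_b=\mu(S_b(\eta))$. We prove the dimension bound $C_*\Lambda^2\eta^{-\alpha}$ by induction on $\log_2(1/\eta)$. The inductive step will work for $\eta<\eta_0$, where $\eta_0$ does not depend on $C_*\ge1$.

For $\eta\ge\eta_0$, apply Lemma B.4 with $q=\mu$ in each cube of a grid of side at most $\eta/d$. Any cube on which $H_b$ is not constant lies in $S_b(\eta)$, so the errors sum to at most $s_b/\Lambda$. This case determines $C_*$.

Now let $\eta<\eta_0$. Take $\rho\le\gamma/4$ from Lemma B.3 with $\sigma=\gamma/4$, and choose a dyadic $\delta\asymp\eta^{\gamma/(4d)}$. Let $a_\delta$ be the lower corner of the dyadic $\delta$-cube containing $a$. Call $(a,b)\in A\times B$ **near** if $|h(a_\delta,b)|\le d\delta$. A near pair has $|h(a,b)|\le2d\delta$. If the pair is not near, $H_b$ is constant on that cube.

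*Step 1: a greedy packing.* Define three kinds of **regions** of size $\ell$ in $A\times B$:

1. $a$ lies in a given dyadic cube of side $\ell\in[\eta,1]$;
2. $b$ lies in a given dyadic cube of side $\ell\in[\eta,1]$;
3. $(a_\delta,b)$ lies in a given box of size $\ell\in[\delta,1]$.

Process the near pairs in increasing order of $s_b$. Give each the largest weight $w(a,b)\ge0$ that maintains
$$w(\text{region of size }\ell)\le\ell^\alpha,\qquad\sum_bw(a,b)s_b\le\eta\delta\,\mu(a)\quad\text{for all }a.\tag{6}$$
Write $w(a)=\sum_bw(a,b)$ and $|w|=\sum_aw(a)$.

We claim that $|w|<\delta^{\rho/2}$. Otherwise, draw $(a,b)$ from $w/|w|$, and attach an atomless $\tau$ such that $s_b$ is nonincreasing in $\tau$. Each box of size at least $\delta$ is covered by $O(1)$ regions of the third kind and the same size. Lemma B.3 therefore gives $J(\delta)\ge\delta^{1+\gamma/4}$. The first two kinds of regions permit Lemma B.1 with $V=\delta^{-\rho/2}$ and $r=\delta$. It yields $J(\eta)\ge\eta\delta^{\gamma/4}/4$, so $|w|J(\eta)>\eta\delta$.

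Hence, for some $b'$, the pairs with $a\in S_{b'}(\eta)$ and $s_b\ge s_{b'}$ have total weight above $\eta\delta$. In particular $s_{b'}>0$. By (6),
$$\eta\delta s_{b'}<\sum_{a\in S_{b'}(\eta)}\sum_bw(a,b)s_b\le\eta\delta s_{b'}.$$
This contradiction proves the claim.

Call a region **full** if its constraint is tight. Each pair lies in $O(\log^2(1/\eta))$ regions, so
$$\sum_{\text{full regions}}\ell^\alpha\lesssim\delta^{\rho/2}\log^2(1/\eta)=o(1).\tag{7}$$
In particular, full regions have $\ell\le1/2$.

Suppose a near pair $(a,b)$ lies in no full region. Then the second constraint of (6) was tight at $a$ once this pair had been processed. All pairs processed by then had slab mass at most $s_b$. Therefore
$$\mu(a)\le w(a)\,s_b/(\eta\delta).\tag{8}$$
This is a sensitivity bound in the sense of Langberg & Schulman (2010).

*Step 2: pairs in full regions.* The union of the full regions can be partitioned into products $A'\times B'$, with at most one assigned to each full region and contained in it. First remove the points of the full regions of the first kind, one region at a time. Next remove the hyperplanes of those of the second kind. Then process the third kind in decreasing order of $v$. An earlier slope cube is either disjoint from the current one or contains it. So removing an overlap only removes whole $\delta$-cubes from the current point set.

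For a product of size $\ell$, the set $A'$ splits into $O(1)$ parts. On each part, either all $H_b$ with $b\in B'$ are constant, or the product of the part with $B'$ lies in a box of size $\ell$. This is immediate for the first and third kinds. For the second kind, let $(\omega_0,c_0)$ be the corner of the cube. Only points with $0\le y-\omega_0\cdot x-c_0<d\ell$ have an undetermined sign, and these lie in $d$ boxes of type $(1,\ell)$.

Rescale each such box by (B3), apply the induction hypothesis at scale $\eta/\ell\in[2\eta,1]$, and extend the resulting functions by zero. Include also the indicators of the constant parts. By (7), the total dimension is $o(1)\cdot C_*\Lambda^2\eta^{-\alpha}$. For fixed $b$ the parts are disjoint, so their errors sum to at most $\log_2(1/\eta)s_b/\Lambda$.

*Step 3: the remaining pairs.* Let $A_0$ consist of the points outside the full regions of the first kind. For fixed $b$, the points not handled in Step 2 form a union of sets $E\cap A_0$, with $E$ a dyadic $\delta$-cube.

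On every set $E\cap A_0$, apply Lemma B.4 with weights $w(a)$ and parameter $\Lambda/(\eta\delta)$. If $E$ is not near $b$, a constant represents $H_b$ exactly. If it is near $b$ and was not handled in Step 2, then (8) bounds the error by $w(E\cap A_0)s_b/\Lambda$. These errors sum to at most $s_b/\Lambda$. The total dimension is
$$O\big(\delta^{-d}\Lambda^2(\eta\delta)^{-(d+1)/2}\big)=O(\Lambda^2\eta^{-\alpha+\gamma/2}).$$
Adding the spaces from Steps 2 and 3 completes the induction when $\eta_0$ is small. $\square$

**Proof of Lemma 3.5.** Scan $A$ in decreasing order of weight. Select $a$ if, for some $b\in B$, we have $a\in S_b(\eta)$ and no previously selected point lies in $S_b(2\eta)$. The selected points $a_1,\dots,a_n$ have the anchor property.

To bound $n$, translate the witnessing hyperplanes vertically. This gives $b_i$ with $h(a_i,b_i)=0$ and $|h(a_j,b_i)|>\eta$ for $j<i$. Let $b_i^+$ be $b_i$ raised by $\eta/2$. Apply Proposition 3.4 to these points and hyperplanes at scale $\eta/2$, with weights $q(a_i)=10^{-i}$ and $\Lambda=20\log_2(4/\eta)$.

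Both slabs for index $i$ avoid the earlier points, so each has weight at most $\frac{10}9\,10^{-i}$. The function $H_{b_i}-H_{b_i^+}$ equals one at $a_i$ and vanishes at earlier points. Hence some $g\in W$ satisfies
$$\|10^iqg-e_i\|_2\le\tfrac19+\tfrac19<\tfrac12.$$
The orthogonal projection onto $qW$ therefore has trace at least $3n/4$. So $n\le\frac43\dim W$. $\square$

**Proof of Theorem 3.3, upper bound.** After rescaling, assume the support lies in $(0,1)^d$ and $\eta$ is dyadic. Put $L=\log_2(2/\eta)$. Let $B$ be the $\eta$-grid of hyperplanes with $|c|$ at most a large constant. We impose all the constraints below for each of the finitely many symmetries of the cube.

Choose $\lambda=C\sqrt L\ge1$ so that $e^{\lambda^2/16}$ exceeds twice the total number of hyperplanes. Apply Proposition 3.4 with $\Lambda=8\lambda^3L$, obtaining approximations $g_b$. Suppose $\mu$ has $N\ge C'L^5\eta^{-\alpha}$ support points, with $C'$ large. Partial coloring then applies with the following thresholds:

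- zero for $\mu$, a basis of $\mu W$, and the coordinate vectors of the anchors;
- $\lambda$ for the vectors $\mu(H_b-g_b)$ and $\mu\,\mathbb I_{S_b(\eta)}$.

After possibly negating $\chi$, the distribution $\nu=\mu(1+\chi)$ has at most $3N/4$ support points. With $s_b=\mu(S_b(\eta))$, we claim that
$$|\nu(H_b)-\mu(H_b)|\le\frac{s_b}{8\lambda^2},\qquad\nu(S_b(2\eta))\ge\frac{s_b}{4\lambda^2}.\tag{9}$$
The first inequality follows from the choice of $\Lambda$. If $S_b(\eta)$ contains a point of weight at least $s_b/(4\lambda^2)$, an anchor gives the second. Otherwise $\|\mu\,\mathbb I_{S_b(\eta)}\|_2\le s_b/(2\lambda)$, and the slab keeps at least half of its mass.

Since $\mu\ge\nu/2$, (9) gives, for $h=h(\cdot,b)$,
$$\begin{aligned}\nu(h\ge-2\eta)-\mu(h>2\eta)&=\nu(-2\eta\le h<0)+\mu(0\le h\le2\eta)+\nu(H_b)-\mu(H_b)\\&\ge\tfrac12\nu(S_b(2\eta))-s_b/(8\lambda^2)\ \ge\ 0.\end{aligned}$$
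After a symmetry of the cube, every $\theta\cdot a-c$ with $\|\theta\|_1=1$ is a multiple, by a factor in $[1/d,1]$, of some $y-\omega\cdot x-c'$ with $\omega\in[0,1]^{d-1}$. Halfspaces containing all or none of the cube satisfy (1) trivially. For the others, rounding to the grid shows that $\nu$ is an $O(\eta)$-quantile summary of $\mu$.

To finish, first move the mass of each $\eta$-cube to one of its support points, leaving $O(\eta^{-d})$ points. After $O(L)$ thinning rounds we have an $O(\eta L)$-quantile summary on $O(L^5\eta^{-\alpha})$ points. Since $\alpha>(d+1)/2$ was arbitrary, the logarithms can be absorbed. $\square$

**Proof of Theorem 4.1.** Write $p^{(i)}$ for the coefficient of $T^i$ in $p$. Suppose $p\in\mathbb Z[T]$ has coefficients of absolute value at most $R/8$ and is not divisible by $T^n$. Summing a geometric series shows that $p(1/R)$ has the sign of its lowest nonzero coefficient, and that
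$$|p(1/R)|\ge\tfrac34R^{1-n}.\tag{10}$$

We use the following **tests**:
$$\psi_1=2mx_1+2x_2,\qquad\psi_2=-2mx_1-x_2,\qquad\psi_\omega^\pm=7mx_2\pm(y-\omega\cdot x).$$
Here $\omega$ ranges over $(K-1)$-tuples of polynomials of degree below $n$ with coefficients in $\{0,\dots,2m\}$. For each test, the difference between its values at two candidates has coefficients bounded by $(2Kn+8)m^2\le R/8$.

*Step 1: the tests are permitted rewards.* At $T=1/R$, each test is a linear form on $\mathbb R^K$ of norm $O(m)$. At the vector $v=(-\frac3{4m},1,0,\dots,0)$, every test takes a value in $[1/2,13m]$.

Let $\Gamma$ be a linear map with $\Gamma v=\mathbf1$ that sends $v^\perp$ onto $\mathbf1^\perp$ by $Cm$ times an isometry. For large $C$, every test $\psi$ satisfies
$$\psi(\Gamma^{-1}e_k)\ge\frac1{2K}-\frac{\|\psi\|_2}{Cm}\ge0.$$
Thus each test is a nonnegative combination of the features $\Gamma a$.

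Take the demonstrations to be the points $a-tv$, where $0<t\le R^{1-n}/(26m)$. Their features are $\Gamma a-t\mathbf1$. All features have magnitude $O(m^3)$. Scaling and translating them into $[0,1]^K$ therefore realizes every margin $\beta\le c_{K,n}m^{-2n-2}$.

*Step 2: removing the margin.* Let $\mu$ be uniform on the candidates, and let $\nu$ be a PSD imitator supported on them. Let $\bar\psi(a)$ be the polynomial $\psi(a)$ reduced modulo $T^n$ and then evaluated at $1/R$.

By (10), if $\bar\psi(a)>\bar\psi(a')$, then the real values of $\psi$ differ by at least $\frac34R^{1-n}$ in the same direction. Passing from a candidate to its demonstration lowers $\psi$ by at most $\frac12R^{1-n}$. Applying PSD at thresholds inside these gaps gives
$$\nu(\bar\psi\ge c)\ge\mu(\bar\psi\ge c)\qquad\text{for every test }\psi\text{ and every }c.\tag{11}$$

*Step 3: dominance becomes equality.* Consider the first coefficient at which two pairs $(x_1,x_2)$ differ, and let $(\Delta_1,\Delta_2)$ be the difference there. Since $|\Delta_2|<m$, the numbers $2m\Delta_1+2\Delta_2$ and $-2m\Delta_1-\Delta_2$ are nonzero and have opposite signs. So $\bar\psi_1$ and $\bar\psi_2$ order the pairs strictly and in opposite ways. By (11), the pair $(x_1,x_2)$ has the same law under $\nu$ and $\mu$.

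It follows that $\bar\psi_\omega^++\bar\psi_\omega^-=14m\,x_2(1/R)$ has the same mean under both distributions. By (11), neither summand has a smaller mean under $\nu$, so both means agree. Stochastic dominance with equal means implies equality in law. Thus $\nu$ and $\mu$ give the same mass to every level set of $\psi_\omega^+\bmod T^n$.

*Step 4: recovering each probability.* Define
$$z(a)=y^{(n-1)}+7m\,x_2^{(n-1)}-\sum_{i<n}\|x^{(i)}\|_2^2.$$
Given a candidate $a_*=(x_*,y_*)$, choose $\omega$ by reversing its coefficients: $\omega^{(n-1-i)}=2x_*^{(i)}$. On the level set of $\psi_\omega^+\bmod T^n$ through $a_*$, comparing coefficients of $T^{n-1}$ gives
$$z(a)=z(a_*)-\sum_{i<n}\|x^{(i)}-x_*^{(i)}\|_2^2.\tag{12}$$
On this level set, $x=x_*$ forces $y=y_*$. Every other member therefore has a smaller value of $z$. Induction on $z$ gives $\nu(a_*)=\mu(a_*)$ for all $a_*$. $\square$

**Proof of Theorem 3.3, lower bound.** Take the $m^{d+1}$ points $(x,y)\in\{1,\dots,m\}^{d-1}\times\{1,\dots,m^2\}$, embedded as $(x/m,y/m^2)$. Give them probabilities that are linearly independent over $\mathbb Q$, and let $\eta$ be a small multiple of $m^{-2}$.

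For $\omega\in\{0,\dots,2m\}^{d-1}$, the form $y-\omega\cdot x$ is an integer on these points. Applying (1) in both directions shows that a summary preserves the mass of each halfspace $\{y-\omega\cdot x\ge k+\frac12\}$ with $k\in\mathbb Z$.

As in (12), every other point on the hyperplane through $(x_*,y_*)$ with slope $2x_*$ has a smaller value of $y-\|x\|_2^2$. By induction, each of the $m^{d+1}$ probabilities is an integer combination of the summary's weights. Linear independence forces at least $m^{d+1}=\Omega(\eta^{-(d+1)/2})$ weights. $\square$

**Proof of Theorem 3.2.** *Upper bounds.* Replace each demonstration by a trajectory that improves it by $\beta\mathbf1$, and let $\mu$ be the resulting feature distribution. Let $\nu$ be a $\beta$-quantile summary from Theorem 3.3. For $\theta\succeq0$ with $\|\theta\|_1=1$,
$$\nu(r_\theta\ge c)\ge\mu(r_\theta\ge c+\beta)\ge\mathbb P_{\tilde\pi}(r_\theta\ge c).$$
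Hence $M_{\rm PSD}\le\beta^{-(K+1)/2-o(1)}$.

Next, the grid cubes of side $\beta$ form $O(\beta^{-(K-1)})$ chains in direction $\mathbf1$. In each chain, keep one support point of $\mu$ from the highest occupied cube. This point Pareto dominates every demonstration whose improvement lies in the chain. So $M_{\rm PSD}\le M_{\rm match}=O(\beta^{-(K-1)})$.

*Lower bounds.* Each instance below is a one-step decision problem. Its actions are a set of candidates together with their shifts by $-\beta\mathbf1$, and the demonstrations are uniform on the shifts. Replacing a shift by its candidate preserves dominance and does not enlarge the support. We may therefore assume that the imitator uses only candidates.

For matched dominance, take $\Omega(\beta^{-(K-1)})$ candidates with equal feature sums and pairwise $\ell_\infty$ distances above $K\beta$. If $\mathbf f'\succeq\mathbf f-\beta\mathbf1$ and the sums agree, then $\|\mathbf f'-\mathbf f\|_\infty\le K\beta$. Each demonstration thus needs its own candidate.

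For PSD with $K=2$, use the same instance. Each feature has gaps larger than $\beta$, and the two features order the candidates in opposite ways. Dominance in both forces the uniform distribution.

For $K\ge3$, apply Theorem 4.1 with the largest permitted $m$. This gives
$$M_{\rm PSD}(K,\beta)=\Omega_{K,n}\big(\beta^{-\frac{K+1}2\cdot\frac n{n+1}}\big)$$
for every fixed $n$. Letting $n\to\infty$ completes the proof. $\square$
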